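# Multi-Attribute Utility Preference Robust Optimization: The Limits of Efficient Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurately the multi-attribute utility preference robust optimization (UPRO) model can be solved in polynomial time when the decision maker is multivariate risk-averse, that is, has a submodular utility function. All lotteries are finite and listed explicitly. Our main result concerns the case where the number $m$ of attributes is part of the input. It is PSPACE-complete to decide whether one lottery is at least as good as another under every submodular utility function, or is worse by an absolute constant under some normalized non-decreasing one with slopes at most $2/m$. Consequently, solving UPRO to a small fixed accuracy is PSPACE-hard, even with one decision variable, one scenario, two elicited comparisons, and dimension-free Lipschitz and Slater constants. Unless NP = PSPACE, no mixed-integer linear program constructed in polynomial time attains this accuracy. We then fix $m$ and assume affine rewards, a polyhedral feasible set and concavity in each attribute. Here a single linear program gives a decision worth at least $1-(1-1/m)^m$ times the optimal value, and for $m\ge2$ any larger constant is NP-hard to guarantee.

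## 1 Introduction

Utility preference robust optimization (UPRO) is designed for a decision maker (DM) whose utility function is only partly known. Each decision is judged by the least favourable utility function consistent with the available information. Maccheroni [21] axiomatizes this criterion. Armbruster and Delage [3] show that, for one attribute and concave utility functions, it can be optimized by linear programming. Guo, Xu and Zhang [14] use piecewise linear approximation (PLA) to go beyond concavity.

With several attributes, the classical notion of risk aversion due to Richard [25] is submodularity rather than concavity. Wu, Zhang, Wang and Xu [27] develop UPRO under this notion. They interpolate the utility function on a triangulated grid, obtain mixed-integer linear programs (MILPs), and prove error bounds for two attributes under Lipschitz and Slater conditions. Their formulation grows exponentially with the number of attributes and needs binary variables for every scenario. They leave open whether it can be made to scale, and suggest looking for better triangulations.

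Behind this question lies a more basic one: given two lotteries, does every multivariate risk-averse DM prefer the first? This is the supermodular order, which can be tested by a linear program (LP) of exponential size [22]. Bhaskar and Kumar [7] study the related problem of extending a table of values to a submodular function and leave its complexity open. Exact versions of these problems are hard for the much smaller class of coverage functions [8, 15]. Exact hardness would not answer the question of [27], however, since PLA aims only at a prescribed accuracy on well-conditioned instances. We know of no earlier hardness result at a fixed accuracy.

The paper makes three contributions.

First, we prove that comparing two lotteries is PSPACE-complete even with a *constant* gap in normalized expected utility (Theorem 3.1). The obstacle is that a lottery has total probability one. A reduction therefore cannot impose many conditions one by one, since each would receive a vanishing weight. We construct a single inequality of bounded total weight which controls a submodular function at exponentially many points.

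Second, we deduce that UPRO is PSPACE-hard when the accuracy, the Lipschitz constant and the Slater margin are suitable fixed constants (Theorem 4.1). Unless NP = PSPACE, no choice of triangulation or encoding leads to an efficiently constructible MILP of that accuracy (Corollary 4.1).

Third, we find the best polynomial-time approximation ratio, assuming P ≠ NP, when the number of attributes is fixed and the DM is also risk-averse in each attribute (Theorem 5.1). It is attained by deleting all binary variables from the formulation in [27]. For two attributes the ratio is $3/4$.

Section 2 sets up the model. Section 3 treats the comparison of lotteries, Section 4 applies it to UPRO, and Section 5 deals with a fixed number of attributes. Section 6 concludes. Technical proofs are collected in Appendix A.

## 2 The multi-attribute UPRO model

Let $T=[0,1]^m$. A function $u:T\to\mathbb R$ is *submodular* if
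$$u(x)+u(x')\ge u(x\vee x')+u(x\wedge x')\qquad\forall x,x'\in T,$$
where $\vee$ and $\wedge$ are the componentwise maximum and minimum. For $m=2$ this is the conservative property of [27].

**Definition 2.1.** For $L\ge1$, let $\mathscr U_L$ be the set of non-decreasing submodular functions on $T$ with $u(\mathbf 0)=0$, $u(\mathbf 1)=1$ and
$$|u(x)-u(x')|\le \frac Lm\|x-x'\|_1 .$$
Given pairs of lotteries $(\mathbf A_l,\mathbf B_l)$ on $T$, the ambiguity set is
$$\mathcal U:=\{u\in\mathscr U_L:\ \mathbb E[u(\mathbf A_l)]\ge\mathbb E[u(\mathbf B_l)],\ l=1,\dots,M\}.$$
It has *Slater margin* $\alpha$ if some member satisfies all $M$ comparisons with slack at least $\alpha$.

With this scaling, $L=1$ leaves only the mean $\bar x=\frac1m\sum_ix_i$. A constant $L$ says that no attribute matters much more than the average one. The model is
$$\text{(UPRO)}\qquad \vartheta:=\max_{z\in Z}v(z),\qquad v(z):=\min_{u\in\mathcal U}\sum_{k=1}^Kp_k\,u(f(z,\xi^k)),$$
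where scenario $\xi^k$ has probability $p_k$. The next assumption is in force throughout.

**Assumption 2.1.** $Z$ is a non-empty polytope given by linear inequalities, each $f(\cdot,\xi^k):Z\to T$ is affine, and $\mathcal U\ne\emptyset$. Lotteries are given by finite lists of outcomes and probabilities. All data are rational.

## 3 Robust comparison of two lotteries

**Theorem 3.1 (Hardness with a constant gap).** *There is an absolute constant $\varepsilon_0\in(0,1)$ for which the following promise problem is PSPACE-complete. Given $m$ and lotteries $\mathbf A,\mathbf B$ on $\{0,1\}^m$ with the same one-dimensional marginals, decide which of the following holds:*

*(I) $\mathbb E[u(\mathbf A)]\ge\mathbb E[u(\mathbf B)]$ for every submodular $u:T\to\mathbb R$;*

*(II) $\mathbb E[u(\mathbf B)]\ge\mathbb E[u(\mathbf A)]+\varepsilon_0$ for some $u\in\mathscr U_2$.*

*The hardness persists if $u$ in (II) is required to be multilinear, and also if it is required to be concave.*

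The proof occupies this section. Constants hidden in $O(\cdot)$ are absolute.

### 3.1 Two tests of bounded weight

For a set function $h$ on a finite set $E$ and pairwise disjoint $P,Q,R\subset E$, put
$$I(P;Q\mid R):=h(P\cup R)+h(Q\cup R)-h(P\cup Q\cup R)-h(R).$$
The function $h$ is submodular if and only if all these quantities are non-negative. It suffices to check those with $|P|=|Q|=1$, which we call *second differences*. The *first differences* at $e$ are the numbers $h(S\cup\{e\})-h(S)$. We have the chain rule
$$I(P;Q\cup Q'\mid R)=I(P;Q\mid R)+I(P;Q'\mid R\cup Q).$$
For submodular $h$ it gives the following rule.

> **(M)** $I(P;Q\mid R)$ does not increase when elements of $P$ or $Q$ are deleted or moved into $R$.

A *form* is an explicitly listed rational linear combination of quantities $I(\cdot\,;\cdot\mid\cdot)$, viewed as a functional of $h$. Its *weight* is the sum of the absolute values of the coefficients. Every form vanishes on *affine* set functions $S\mapsto a_0+\sum_{e\in S}a_e$.

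The first test bounds exponentially many quantities at once. It uses the Gaussian construction of universal set families by Adamczyk, Ueltzen and Vondrák [1]. Appendix A.1 proves the weighted version that we need.

**Lemma 3.1.** *Let $G_1,\dots,G_N,R$ be pairwise disjoint, and write $G_S=\bigcup_{i\in S}G_i$. One can compute in polynomial time a non-negative combination $\mathrm{Cut}(G_1,\dots,G_N\mid R)$ of the quantities*
$$I(G_S;G_{[N]\setminus S}\mid R),\qquad S\subset[N],$$
*which has weight at most $40$ and, for every submodular $h$, is at least as large as each of them.*

When the $G_i$ are the singletons of a set $X$, we write $\mathrm{Cut}(X\mid R)$.

The second test gives a lower bound. Let $C$ be a family of non-empty subsets of $X$, called *edges*. It is *$d$-partite* if $X$ is partitioned into given classes $D_1,\dots,D_d$, each meeting every edge at most once. A set $Y\subset X$ *splits* $C$ if both $Y$ and $\bar Y:=X\setminus Y$ meet every edge. For each edge $c$ we introduce a new element $e_c$, and put $\hat c=c\cup\{e_c\}$ and $\hat C=\{e_c:c\in C\}$.

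**Lemma 3.2.** *Let $C$ be $d$-partite and let $R$ be disjoint from $X\cup\hat C$. One can compute in polynomial time a form $\Gamma(C\mid R)$ of weight $O(d)$ with the following properties.*

*(i) If $h$ is submodular and $Y$ splits $C$, then $I(Y;\bar Y\mid R)\ge\Gamma(C\mid R)$.*

*(ii) If, for $S\subset X\cup\hat C$, the function $h(S\cup R)$ equals $\sum_c\mu_c\mathbb 1[S\cap\hat c\neq\emptyset]$ plus an affine function, then $\Gamma(C\mid R)=\sum_c\mu_c$.*

The proof is in Appendix A.2.

### 3.2 A marginal problem and its encoding

The source of hardness is the question of whether two relations carry distributions with equal marginals.

**Proposition 3.1.** *Fix a language in PSPACE. From an input string one can compute in polynomial time circuits recognizing non-empty sets $V_0,V_1\subset(\{0,1\}^n)^{11}$ such that:*

*(i) if the input is in the language, there are random tuples $y^0\in V_0$ and $y^1\in V_1$ such that $y^0_i$ and $y^1_i$ have the same law for each $i$;*

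*(ii) otherwise, there are functions $\varphi_i:\{0,1\}^n\to[-12,12]$ such that $\sum_{i=1}^{11}\varphi_i(y_i)$ is at most $1/4$ on $V_0$ and at least $3/4$ on $V_1$.*

Next we translate the two relations into set functions.

**Proposition 3.2.** *From these circuits one can compute in polynomial time a set $X$ partitioned into $X_0,\dots,X_{11}$ with $|X_i|=N$ for $i\ge1$, two $O(1)$-partite edge families $C_0,C_1$ on $X$, and edge weights $\mu_c\ge0$ of total $O(1)$. They have the following properties, for certain sets $K_i(w)\subset X_i$, $w\in\{0,1\}^n$.*

*(i) For $b\in\{0,1\}$ and $y\in V_b$, some $Y\subset X$ splits $C_b$ and satisfies $Y\cap X_i=K_i(y_i)$ for $i=1,\dots,11$.*

*(ii) In case (ii) of Proposition 3.1 there is a submodular function $g(Y)=\sum_{i=1}^{11}g_i(Y\cap X_i)$, with first differences $O(1/N)$ and second differences $O(1/N^2)$, such that*
$$\tfrac34-P_1(Y)\le g(Y)\le\tfrac14+P_0(Y)\qquad\forall\,Y\subset X,\tag{3.1}$$
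*where*
$$P_b(Y):=\sum_{c\in C_b}\mu_c\mathbb 1[Y\cap c=\emptyset]+\frac12\sum_{c\in C_b,\ |c|=2}\mu_c\,(|Y\cap c|-1).$$

The two propositions are proved in Appendices A.3 and A.4.

### 3.3 Proof of Theorem 3.1

Membership in PSPACE is shown in Appendix A.5. For hardness, fix a language in PSPACE and apply Propositions 3.1 and 3.2.

**Step 1: the form.** Let $W=X\cup\hat C_0\cup\hat C_1$ and $E=W\cup\{s_1,s_2,t\}$, where all unions are disjoint. We call $s_1,s_2,t$ the *switches*. Put
$$R_{00}=\emptyset,\quad R_{10}=\{s_1\},\quad R_{20}=\{s_1,s_2\},\quad R_{\ell1}=R_{\ell0}\cup\{t\}.$$
For a set function $h$ on $E$ and $Y\subset X$, define
$$\Delta_\ell(Y)=h(Y\cup R_{\ell1})-h(Y\cup R_{\ell0}),\qquad \beta_\ell=\Delta_\ell(\emptyset)+\Delta_\ell(X),$$
$$J(Y)=\sum_{i=1}^{11}I\big(Y\cap X_i;\ Y\cap(X_0\cup\dots\cup X_{i-1})\mid R_{11}\big).$$
Let
$$\begin{aligned}\Phi(h):={}&\beta_0-\beta_2-\Gamma(C_0\mid R_{00})-\Gamma(C_1\mid R_{21})+2J(X)+\mathrm{Cut}(X_0\mid R_{11})\\&+\mathrm{Cut}(X\mid R_{01})+\mathrm{Cut}(X\mid R_{10})+\mathrm{Cut}(X\mid R_{20}).\end{aligned}$$
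Since $\beta_0-\beta_2=I(\{t\};R_{20}\mid\emptyset)+I(\{t\};R_{20}\mid X)$, this is a form of weight $O(1)$.

**Step 2: if the input is in the language, then $\Phi(h)\ge0$ for every submodular $h$.** Write $\kappa_{\ell j}(Y)=I(Y;\bar Y\mid R_{\ell j})$. Then
$$\Delta_\ell(Y)+\Delta_\ell(\bar Y)=\beta_\ell+\kappa_{\ell1}(Y)-\kappa_{\ell0}(Y),$$
and the left side is non-increasing in $\ell$ by submodularity.

Let $Y^0,Y^1$ be the random sets which Proposition 3.2(i) assigns to $y^0,y^1$. Compare $\ell=0$ with $\ell=1$ at $Y^0$, compare $\ell=1$ with $\ell=2$ at $Y^1$, and add. After dropping the term $\kappa_{10}(Y^1)\ge0$, we obtain
$$\begin{aligned}\beta_0-\beta_2\ge{}&\kappa_{00}(Y^0)+\kappa_{21}(Y^1)-\kappa_{01}(Y^0)-\kappa_{10}(Y^0)-\kappa_{20}(Y^1)\\&+\kappa_{11}(Y^0)-\kappa_{11}(Y^1).\end{aligned}\tag{3.2}$$
By Lemma 3.2(i), the first two terms are at least $\Gamma(C_0\mid R_{00})$ and $\Gamma(C_1\mid R_{21})$. By Lemma 3.1, each of the next three quantities $\kappa_{\ell j}$ is at most $\mathrm{Cut}(X\mid R_{\ell j})$.

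For the last two terms, expanding the definitions gives
$$\kappa_{11}(Y)=\sum_{i=0}^{11}I(Y\cap X_i;\bar Y\cap X_i\mid R_{11})+\big[J(X)-J(Y)-J(\bar Y)\big].$$
By (M), $0\le J(Y)\le J(X)$ for all $Y$, so the bracket has absolute value at most $J(X)$. The term $i=0$ lies between $0$ and $\mathrm{Cut}(X_0\mid R_{11})$. For $i\ge1$, the sets $Y^0\cap X_i$ and $Y^1\cap X_i$ have the same law. Hence
$$\mathbb E[\kappa_{11}(Y^0)-\kappa_{11}(Y^1)]\ge-2J(X)-\mathrm{Cut}(X_0\mid R_{11}).$$
Taking expectations in (3.2) gives $\Phi(h)\ge0$.

**Step 3: otherwise, $\Phi(h)=-1$ for some submodular $h$.** Extend $g$ and $P_b$ to $S\subset W$ by $g(S)=g(S\cap X)$ and
$$P_b(S)=\sum_{c\in C_b}\mu_c\big(\mathbb 1[S\cap\hat c=\emptyset]+\mathbb 1[e_c\in S]\big)+\frac12\sum_{c\in C_b,\ |c|=2}\mu_c(|S\cap c|-1).$$
Since $P_b(S)\ge P_b(S\cap X)$, inequality (3.1) holds on all subsets of $W$. The six functions
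$$F_{00}=-\tfrac14-P_0,\quad F_{11}=g,\quad F_{21}=\tfrac34-P_1,\quad F_{01}=F_{10}=F_{20}=0$$
are submodular and bounded by $O(1)$. For $e\in W$, let
$$w_e=\Lambda_1\Big(\frac{\mathbb 1[e\in X\setminus X_0]}N+\sum_{c:\,e\in\hat c}\mu_c\Big).$$
Choose the constant $\Lambda_1$ so that all first differences of the $F_{\ell j}$ at $e$ have absolute value at most $w_e/2$. Edges have bounded size, so $\sum_ew_e=O(1)$.

For $S\subset W$ and a set $R$ of switches, put $\ell=|R\cap\{s_1,s_2\}|$, $j=|R\cap\{t\}|$, and
$$h(S\cup R):=F_{\ell j}(S)-|R|\sum_{e\in S}w_e-\Lambda_2\mathbb 1[\ell=2],$$
where the constant $\Lambda_2$ is at least $4\max|F_{\ell j}|$. All second differences of $h$ are non-negative:

- For two elements of $W$, this is the submodularity of $F_{\ell j}$.
- For $e\in W$ and a switch, the middle term contributes $w_e$ and the first term at least $-w_e$.
- For $t$ and $s_i$, we need $F_{\ell1}-F_{\ell0}$ to be non-increasing in $\ell$. This is (3.1).
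- For $s_1$ and $s_2$, the second difference is $2F_{1j}-F_{0j}-F_{2j}+\Lambda_2\ge0$.

We now evaluate $\Phi(h)$. The four Cut terms vanish because $h$ is affine on the sets involved. Also $J(X)=0$, because $g$ is additive over the blocks. By Lemma 3.2(ii), the two $\Gamma$ terms sum to the total edge weight $\mu$. Finally, $P_b(\emptyset)+P_b(X)=\sum_{c\in C_b}\mu_c$ and $\Delta_0-\Delta_2=P_0+P_1-\frac12$. Thus $\beta_0-\beta_2=\mu-1$, and $\Phi(h)=-1$.

**Step 4: lotteries and utility functions.** Put $w_e=1$ for the switches. Replace each $e\in E$ by a group of $1+\lfloor|E|w_e\rfloor$ attributes, so that $m=O(|E|)$. Let $\mathbf 1_S\in\{0,1\}^m$ be the indicator vector of the groups of the elements of $S$.

Write $\Phi(h)=\sum_Sa_Sh(S)$, and let $\Lambda$ be a large absolute integer constant with $\Lambda\ge\sum_S|a_S|$. Lottery $\mathbf A$ gives $\mathbf 1_S$ probability $\max(a_S,0)/\Lambda$, and $\mathbf B$ gives it probability $\max(-a_S,0)/\Lambda$. Both put the remaining mass on $\mathbf 0$. Since $\Phi$ vanishes on affine functions, the remaining masses agree, the marginals agree, and
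$$\mathbb E[u(\mathbf A)]-\mathbb E[u(\mathbf B)]=\Lambda^{-1}\,\Phi\big(S\mapsto u(\mathbf 1_S)\big).\tag{3.3}$$
If the input is in the language, Step 2 gives (I).

Otherwise, take $h$ from Step 3. Its first differences at $e$ are $O(w_e)$. For fixed $e$, the largest second differences at the pairs $\{e,e'\}$ also sum over $e'$ to $O(w_e)$. This follows from the bounds on $g$, the bounded size of the edges, and $\sum_ew_e=O(1)$.

Let $H(x)$ be the multilinear extension of $h$, evaluated at the group means of $x$. Then $H$ is multilinear and has non-positive mixed partial derivatives, so it is submodular. For large $\Lambda$, its partial derivatives and the absolute row sums of its Hessian are bounded by $\Lambda/m$.

If a concave function is wanted, add $\frac\Lambda m\sum_ix_i(1-x_i)$ to $H$. This makes the Hessian negative semidefinite by diagonal dominance. It changes neither the mixed derivatives nor the values on $\{0,1\}^m$.

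In both versions $|\partial_iH|\le2\Lambda/m$. Therefore
$$u(x):=\bar x+\frac1{4\Lambda}\Big[H(x)-H(\mathbf 0)-\big(H(\mathbf 1)-H(\mathbf 0)\big)\bar x\Big]$$
is normalized and has partial derivatives in $[0,2/m]$, so $u\in\mathscr U_2$. By (3.3), case (II) holds with $\varepsilon_0=1/(4\Lambda^2)$. $\square$

## 4 UPRO with a growing number of attributes

The error bounds in [27] are governed by the Lipschitz constant and the Slater margin. Keeping both under control does not make the model tractable.

**Theorem 4.1 (Hardness at a fixed accuracy).** *For every rational $L>1$ there is $\varepsilon>0$ such that the following tasks are PSPACE-hard for UPRO instances with $m$ part of the input, $Z=[0,1]$, $K=1$, $M=2$ and Slater margin $\varepsilon$:*

*(i) computing $\vartheta$ within additive error $\varepsilon$;*

*(ii) finding $z\in Z$ with $v(z)\ge\vartheta-\varepsilon$;*

*(iii) distinguishing $v(1)=0$ from $v(1)=6\varepsilon$.*

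*The same holds if $\mathscr U_L$ is restricted to its multilinear members, to its concave members, or to those concave in each attribute.*

**Proof.** Choose a rational $\theta\in(0,\frac12]$ with $(1+\theta)(1+2\theta)\le L$. Put $\eta=\theta\varepsilon_0/4$ and $\varepsilon=\eta/3$. Take $\mathbf A,\mathbf B$ from Theorem 3.1. After duplicating all attributes a fixed number of times, we may assume that $\theta m$ is an integer.

Add two groups $x',x''$ of $\theta m$ attributes each, on which $\mathbf A$ and $\mathbf B$ vanish. Let $o',o''$ be the indicator vectors of these groups. The reward is $f(z)=zo'+(1-z)o''$, and the two comparisons are
$$\tfrac12u(o')+\tfrac12\mathbb E[u(\mathbf B)]\ge\eta+\tfrac12\mathbb E[u(\mathbf A)],\qquad u(o'')\ge\eta.$$
Each side is the expected utility of a lottery, because $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$.

For $p',p''\in[0,3\eta]$ and $\tilde u\in\mathscr U_2$ on the original attributes, consider
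$$p'\bar x'+p''\bar x''+(1-p'-p'')\big[(1-\theta)\bar x+\theta\tilde u(x)\big].\tag{4.1}$$
Its slopes are at most $(1+\theta)/m$, so it belongs to $\mathscr U_L$ in dimension $(1+2\theta)m$. The choice $p'=p''=3\eta$, $\tilde u(x)=\bar x$ gives Slater margin $\eta/2\ge\varepsilon$.

In case (I), the first comparison forces $u(o')\ge2\eta$. Function (4.1) with $p'=2\eta$, $p''=\eta$ and $\tilde u(x)=\bar x$ is feasible. Hence $v(z)\le\eta(1+z)$ and $\vartheta=v(1)=2\eta$.

In case (II), take $p'=0$, $p''=\eta$, and let $\tilde u$ be the function in (II). Then (4.1) is feasible because $(1-\eta)\theta\varepsilon_0\ge2\eta$. Hence $v(z)\le\eta(1-z)$, $v(1)=0$ and $\vartheta=v(0)=\eta$.

The two optimal values differ by $3\varepsilon$. An $\varepsilon$-optimal decision satisfies $z\ge2/3$ in case (I) and $z\le1/3$ in case (II). The last assertion holds because (4.1) is multilinear or concave whenever $\tilde u$ is. $\square$

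**Corollary 4.1.** *Unless NP = PSPACE, no polynomial-time algorithm converts the instances of Theorem 4.1 into MILPs whose optimal values are within $\varepsilon$ of $\vartheta$.*

**Proof.** Whether an MILP has a feasible point at least as good as a given threshold is a question in NP. With threshold $3\eta/2$, such a conversion would place a PSPACE-complete language or its complement in NP. $\square$

## 5 UPRO with a fixed number of attributes

For fixed $m$ the grid has polynomial size, and the remaining difficulty is the non-concave outer maximization. We adopt the following condition, which [27] also uses.

**Assumption 5.1.** $\mathscr U_L$ is restricted to functions that are concave in each attribute separately, and the resulting set $\mathcal U$ is non-empty.

Let $\mathcal G$ be the product grid whose levels in each attribute are $0$, $1$ and the levels occurring in the elicited lotteries. Let $\mathcal P$ be the polytope of vectors $(u_x)_{x\in\mathcal G}$ which satisfy:

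- the normalization and the $M$ comparisons;
- monotonicity, concavity and the Lipschitz bound along grid lines;
- submodularity on elementary grid squares.

Every $u\in\mathcal U$ restricts to a member of $\mathcal P$. Conversely, the cellwise multilinear interpolant of a member of $\mathcal P$ lies in $\mathcal U$. Indeed, along an axis-parallel line it is a convex combination of interpolants along grid lines, and its mixed derivatives are non-positive in every cell.

Consider the problem
$$\vartheta_{\rm LP}:=\max_{z\in Z,\ \alpha\ge0}\ \min_{u\in\mathcal P}\ \sum_{k=1}^Kp_k\sum_{x\in\mathcal G}\alpha^k_xu_x\quad\text{s.t.}\quad\sum_x\alpha_x^k=1,\ \ \sum_x\alpha^k_x\,x=f(z,\xi^k)\ \ \forall k.\tag{5.1}$$
This is the implicit PLA formulation of [27] with the concavity constraints kept and the binary variables deleted. Dualizing the inner minimum turns it into one LP. Put $\rho_m=1-(1-1/m)^m$.

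**Lemma 5.1.** *If $u\in\mathscr U_L$ is concave in each attribute, then $u(\mathbb E[\zeta])\ge\rho_m\mathbb E[u(\zeta)]$ for every random vector $\zeta$ in $T$.*

This is a dimension-dependent version of the correlation gap bound $1-1/e$ of [2, 9]. It is proved in Appendix A.6.

**Theorem 5.1 (Approximation threshold).** *Fix $m$ and let Assumption 5.1 hold.*

*(i) Problem (5.1) is solvable in polynomial time, and every optimal $\hat z$ satisfies $v(\hat z)\ge\rho_m\vartheta_{\rm LP}\ge\rho_m\vartheta$.*

*(ii) For $m\ge2$ and any constant $\rho\in(\rho_m,1]$, it is NP-hard to find $z\in Z$ with $v(z)\ge\rho\vartheta$, even when $L=M=m$.*

**Proof.** Part (i). The LP has polynomial size. For any $z$, choose $\alpha^k$ to be the multilinear interpolation weights of $f(z,\xi^k)$. This shows $\vartheta_{\rm LP}\ge v(z)$. For an optimal $(\hat z,\hat\alpha)$ and any $u\in\mathcal U$, Lemma 5.1 gives
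$$\sum_kp_ku(f(\hat z,\xi^k))\ge\rho_m\sum_kp_k\sum_x\hat\alpha^k_xu(x)\ge\rho_m\vartheta_{\rm LP}.$$

Part (ii). We use partitions of a label set, as Feige [12] does for coverage problems. A label cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(a,b)$. A labelling satisfies $e$ if $\pi_e$ maps the label of $a$ to that of $b$. For every $\eta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where no labelling satisfies more than a fraction $\eta$ of the edges [4, 24].

Let $Z$ consist of the families of probability vectors $z_a$ on $\Sigma$, one per vertex, such that $\pi_e$ maps $z_a$ to $z_b$ for every edge. If $Z$ is empty, the instance is unsatisfiable. A scenario is a uniformly random edge $(a,b)$ together with a uniformly random map $\sigma:\Sigma\to[m]$. Its reward is
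$$f_i=z_b(\sigma^{-1}(i)),\qquad i=1,\dots,m.$$
The comparisons are $u(\mathbf e_i)\ge1-\eta$ for the $m$ unit vectors. The function $u^*(x)=1-\prod_i(1-x_i)$ belongs to $\mathcal U$.

A satisfying labelling makes every reward a unit vector, so $\vartheta\ge1-\eta$.

In the other case, take any $z\in Z$ and draw labels independently from it. Edge $(a,b)$ is then satisfied with probability $\|z_b\|_2^2$, so these numbers average at most $\eta$. Thus each $f_i$ has mean $1/m$ and variance at most $\eta/m$. Since $u^*(\mathbf 1/m)=\rho_m$ and the slopes of $u^*$ are at most $1$,
$$v(z)\le\mathbb E[u^*(f)]\le\rho_m+\sqrt{m\eta}.$$
For small $\eta$ this is below $\rho(1-\eta)$. Evaluating $\mathbb E[u^*(f)]$ at a $\rho$-approximate decision therefore separates the two cases. $\square$

## 6 Concluding remarks

In this paper, we show that the poor scaling observed in [27] belongs to the model and not to a particular discretization. With many attributes, multivariate risk aversion makes even a fixed accuracy PSPACE-hard. With few attributes and concavity in each, a plain LP gives the best ratio that can be guaranteed in polynomial time, unless P = NP.

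These are worst-case statements. The constant $\varepsilon_0$ is very small, and the hard lotteries have many outcomes. It remains to find the largest admissible $\varepsilon_0$, and to identify elicitation designs under which the model is tractable in high dimension.

## Appendix A Proofs

### A.1 Proof of Lemma 3.1

For submodular $h$, the function $\kappa(S)=I(G_S;G_{[N]\setminus S}\mid R)$ is submodular and non-negative, and it vanishes at $\emptyset$ and $[N]$. Let $\kappa^*$ be its maximum. Let $\tau$ be standard normal with distribution function $\Psi$, and define
$$F(x)=\mathbb E\big[\kappa(\{i:x_i>\tau\})\big],\qquad x\in\mathbb R^N.$$
Then $F$ is bounded, continuous and submodular. It equals the Lovász extension of $\kappa$ evaluated at $(\Psi(x_i))_i$.

Let $k=\lceil8\ln N\rceil+1$. Choose greedily $a_1,\dots,a_N\in\{\pm k^{-1/2}\}^k$ with pairwise inner products at most $1/2$. This is possible because, by Hoeffding's inequality, each choice excludes at most a fraction $e^{-k/8}$ of the candidates. Write $a(y)=(\langle a_i,y\rangle)_i$.

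Let $\zeta$ be standard normal in $\mathbb R^k$. Let $\zeta'_i=(\gamma_0+\gamma_i)/\sqrt2$, where $\gamma_0,\dots,\gamma_N$ are independent standard normals. Increasing the covariances of a normal vector with fixed marginals cannot increase the expectation of a submodular function [23]. Hence $\mathbb E[F(a(\zeta))]\ge\mathbb E[F(\zeta')]$.

Given $\gamma_0$ and $\tau$, the set $\{i:\zeta_i'>\tau\}$ contains each index independently with a common probability $p$. Such a set has expected value at least $p(1-p)\kappa^*$ [13, Lemma 2.3]. Since $\zeta_1'-\tau$ and $\zeta_2'-\tau$ have correlation $3/4$,
$$\mathbb E[F(a(\zeta))]\ge\kappa^*\,\mathbb P(\zeta_1'>\tau\ge\zeta_2')=\kappa^*\,\frac{\arccos(3/4)}{2\pi}\ge\frac{\kappa^*}9 .$$

Round the coordinates of $\zeta$ independently and without bias to adjacent integers, obtaining $y\in\mathbb Z^k$. Given $\zeta$, each $\langle a_i,y-\zeta\rangle$ has mean zero and variance at most $1/4$. As $|\Psi''|\le1/4$, the conditional mean of $\Psi(\langle a_i,y\rangle)$ is within $1/32$ of $\Psi(\langle a_i,\zeta\rangle)$.

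The Lovász extension is convex. At each point it has a subgradient $s$ with $\sum_is_i=0$ and $\sum_{i\in S}s_i\le\kappa(S)$ for all $S$ [20], so $\|s\|_1\le2\kappa^*$. Therefore
$$\mathbb E[F(a(y))]\ge(\tfrac19-\tfrac1{16})\kappa^*.$$

Discard the outcomes with $\|y\|_1>100k$. By Markov's inequality they have probability at most $0.01$. There remain $2^{O(k)}=N^{O(1)}$ points $y$, each with at most $N+1$ level sets $\{i:\langle a_i,y\rangle>\tau\}$. Their probabilities are products of one-dimensional Gaussian integrals and do not depend on $h$. In polynomial time we can round them down to non-negative rationals with total loss at most $0.01$. Since $\frac19-\frac1{16}-0.02>\frac1{40}$, multiplying these rationals by $40$ gives the required coefficients. $\square$

### A.2 Proof of Lemma 3.2

We suppress $R$ from all conditioning sets. For $S\subset X$ let $\partial S=\{e_c:c\cap S\ne\emptyset\}$, and put $G_x=\{x\}\cup\partial\{x\}$. Within one class $D_r$ the sets $G_x$ are pairwise disjoint. Let $O_r=(X\cup\hat C)\setminus(D_r\cup\partial D_r)$, and define
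$$\Theta=\sum_{r=1}^d\Big[\mathrm{Cut}\big((G_x)_{x\in D_r}\big)+I(\partial D_r;O_r\mid D_r)\Big],\qquad\Gamma=I(\hat C;X)-2\Theta .$$

Part (i). Put $Y_r=Y\cap D_r$ and $Q_r=\bigcup_{x\in D_r\setminus Y}G_x$. The sets $Y_r,\partial Y_r,Q_r,O_r$ partition $X\cup\hat C$. Since $Y$ meets every edge, the sets $\partial Y_r$ cover $\hat C$. With $B_r=\bigcup_{s<r}\partial Y_s$, the chain rule and (M) give
$$\begin{aligned}I(\hat C;\bar Y\mid Y)&=\sum_rI(\partial Y_r\setminus B_r;\ \bar Y\mid Y\cup B_r)\ \le\ \sum_rI(\partial Y_r;\ Q_r\cup O_r\mid Y_r)\\&=\sum_r\big[I(\partial Y_r;Q_r\mid Y_r)+I(\partial Y_r;O_r\mid Y_r\cup Q_r)\big]\\&\le\sum_r\big[I(Y_r\cup\partial Y_r;Q_r)+I(\partial D_r;O_r\mid D_r)\big]\ \le\ \Theta,\end{aligned}$$
where the last step is Lemma 3.1. In the same way $I(\hat C;Y\mid\bar Y)\le\Theta$. The claim follows from the identity
$$I(Y;\bar Y)=I(Y;\bar Y\mid\hat C)+I(\hat C;X)-I(\hat C;\bar Y\mid Y)-I(\hat C;Y\mid\bar Y).$$

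Part (ii). For the function $\mathbb 1[S\cap\hat c\ne\emptyset]$, the quantity $I(P;Q\mid R')$ is $1$ if $\hat c$ meets $P$ and $Q$ but not $R'$, and is $0$ otherwise. The set $\hat c$ meets at most one $G_x$ with $x\in D_r$, and it meets $D_r$ whenever it meets $\partial D_r$. So $\Theta=0$ and $I(\hat C;X)=1$. The claim follows by linearity. $\square$

### A.3 Proof of Proposition 3.1

**Step 1: two samplers.** By [26], the language has an interactive proof with polynomially many rounds $q$. In each round the prover sends a message and the verifier replies with fresh public random bits. Inputs in the language are accepted with probability $1$, and other inputs with probability at most $1/2$. We may assume that $q+1\ge4$ is a power of two and that some complete history is accepting.

We separate even and odd rounds, a device from [19]. For $b\in\{0,1\}$, a *$b$-plan* specifies, for every $0\le i<q$ with $i\equiv b\pmod 2$, a history $w_i$ of $i$ rounds and a next message. Appending this message and fresh random bits to $w_i$ defines $w_{i+1}$. A $1$-plan also specifies an accepting history $w_q$, and takes $w_0$ to be empty. Either kind of plan thus defines $w_0,\dots,w_q$. Its *output* is $w_i$ for a uniformly random $i$.

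For a list $x$ of $64(q+1)^2$ $b$-plans, let $O_b(x,r)$ be the list of their independent outputs, where $r$ collects the random bits.

If the input is in the language, read the plans off independent honest runs. For either $b$, each $w_i$ then has the law of an honest history of length $i$. So there are random lists $x_0,x_1$, independent of $r$, for which $O_0(x_0,r)$ and $O_1(x_1,r)$ have the same law.

Otherwise, let $\mathrm{val}(w)$ be the largest acceptance probability from history $w$. For a history of length $i$, put $\psi(w)=(-1)^{i+1}\mathrm{val}(w)$. In a $b$-plan we have $\mathrm{val}(w_i)\ge\mathbb E[\mathrm{val}(w_{i+1})]$ for $i\equiv b$, $i<q$. Pairing consecutive terms shows that $\mathbb E\sum_i\psi(w_i)$ is at most $0$ for a $0$-plan, and at least $1-\mathrm{val}(w_0)\ge1/2$ for a $1$-plan.

Let $\varphi$ be the indicator that $\psi$ averages at least $1/(4(q+1))$ over a list of outputs. Hoeffding's inequality bounds each error probability by $e^{-2}$. Hence, for all lists $x$ of the appropriate kind,
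$$\mathbb E_r[\varphi(O_0(x,r))]\le\tfrac14,\qquad\mathbb E_r[\varphi(O_1(x,r))]\ge\tfrac34.\tag{A.1}$$

**Step 2: removing the expectation.** After padding, $r$ ranges over $\Omega=(\mathbb Z/2^\nu)^2$. The Margulis–Gabber–Galil expander [16, Section 8] consists of four efficiently computable permutations $\pi_1,\dots,\pi_4$ of $\Omega$. Its spectral gap is at least $8-5\sqrt2$. So for every $S\subset\Omega$, at least $\frac13\min(|S|,|\Omega\setminus S|)$ of the arcs $r\to\pi_jr$ have exactly one end in $S$.

Let $\pi_0$ be the identity, and define
$$V_0=\big\{\big(O_0(x,r),\ (x,\pi_jr)_{j=0}^4,\ (p)_{j=0}^4\big)\big\},\qquad V_1=\big\{\big(O_1(x,r),\ (p)_{j=0}^4,\ (x,\pi_jr)_{j=0}^4\big)\big\}.$$
Here $x$ ranges over lists of $b$-plans, $r$ over $\Omega$, and $p$ over $\{0,1\}^n$. All components are encoded as strings of a common length $n$. Both sets are non-empty and recognizable in polynomial time.

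For (i), use $x=x_b$, a uniform $r$ and $p=(x_{1-b},r)$ in $V_b$. The marginals agree because each $\pi_jr$ is uniform.

For (ii), fix $b$ and $x$. The function
$$\theta(r)=\mathbb E_{r'}[\varphi(O_b(x,r'))]-\varphi(O_b(x,r))$$
has mean zero and $|\theta|\le1$. Thus $|\sum_{r\in S}\theta(r)|\le\min(|S|,|\Omega\setminus S|)$. By the max-flow min-cut theorem, some flow with values in $[-3,3]$ has net outflow $\theta(r)$ at every $r$.

Let $\chi^b_j(x,\pi_jr)$ be its value on the arc $r\to\pi_jr$. Set $\chi_j^b=0$ on all other strings, and put $\chi_0^b=-\sum_{j=1}^4\chi_j^b$. Then
$$\sum_{j=0}^4\chi^b_j(x,\pi_jr)=\theta(r),\qquad\sum_{j=0}^4\chi_j^b(p)=0\quad\forall p.$$
Take $(\varphi_1,\dots,\varphi_{11})=(\varphi,\chi^0_0,\dots,\chi^0_4,\chi^1_0,\dots,\chi^1_4)$. Their sum at a tuple of $V_b$ equals $\mathbb E_{r'}[\varphi(O_b(x,r'))]$, and (A.1) completes the proof. $\square$

### A.4 Proof of Proposition 3.2

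**Step 1: coding.** Encode $w\in\{0,1\}^n$ by an explicit asymptotically good linear code [18], and append as many zeros as there are code bits. The resulting words and their complements have pairwise relative distance at least an absolute constant $\delta>0$. Write their length as $N/2$. By padding we may assume $N\ge6/\delta$.

Let $\mathcal J$ consist of $11$ blocks of $N/2$ Boolean variables. Let $X_i$ be the $N$ literals of block $i$, and let $K_i(w)$ be the literals made true by the encoding of $w$. For each $b$, build a circuit on $\mathcal J$ which accepts exactly the encodings of tuples in $V_b$ and their bitwise complements.

**Step 2: the edges.** We use assignment testers [6, 11] in the form proved in [10]. There are constants $k\ge2$ and $\rho>0$, and a polynomial-time algorithm, which turn a satisfiable circuit on $\mathcal J$ into a $k$-CNF formula on $\mathcal J$ and auxiliary variables such that:

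- every accepted word extends to a satisfying assignment;
- an assignment whose $\mathcal J$-part is at relative distance $s$ from the accepted words violates at least a fraction $\rho s$ of the clauses.

Add a variable $\sigma$, and replace each clause $(l_1\vee\dots\vee l_k)$ by
$$(l_1\vee\dots\vee l_k\vee\sigma)\quad\text{and}\quad(\neg l_1\vee\dots\vee\neg l_k\vee\neg\sigma).$$
The accepted words are closed under complement, so the second property still holds with $\rho/2$. With $\sigma=0$, an accepted word extends so that every clause has both a true and a false literal. Let $n_b$ be the number of clauses. We use disjoint auxiliary variables for $b=0,1$.

Let $X$ consist of all literals, together with one new element $p$ for each occurrence of a literal in a clause. Put $X_0=X\setminus\bigcup_{i\ge1}X_i$. The family $C_b$ has three kinds of edges:

1. for each clause, the set of its $k+1$ occurrence elements, with base weight $1/n_b$;
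2. for each occurrence $p$ of a literal $l$, the pair $\{p,\neg l\}$, with base weight $1/n_b$;
3. for each variable, the pair of its two literals, with base weight its number of occurrences divided by $n_b$, plus $1/|\mathcal J|$ if the variable is in $\mathcal J$.

The base weights total $O(1)$. The families are $(k+3)$-partite: the classes are the positive literals, the negative literals, and the occurrences in each of the $k+1$ positions. The true literals of an extension as above, together with their occurrences, split $C_b$. This proves (i).

**Step 3: the function $g$.** We store the functions $\varphi_i$ on well-separated sets, in the spirit of [5]. Assign the value $\varphi(K)=\varphi_i(w)$ to both $K=K_i(w)$ and $K=X_i\setminus K_i(w)$. Summing over all these sets $K$, define
$$g_i(S)=\sum_K\varphi(K)\Big(1-\frac{3|S\triangle K|}{\delta N}\Big)_+^2-\frac{108}{\delta^2}\Big(\frac{|S|}N-\frac12\Big)^2,\qquad S\subset X_i .$$
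Then $g_i(K)=\varphi(K)$. Distinct sets $K$ differ in at least $\delta N\ge6$ elements, so at most one summand is non-zero on the four sets of a second difference. It contributes at most $216/(\delta N)^2$ in absolute value, while the quadratic term contributes exactly $216/(\delta N)^2$. Hence $g_i$ is submodular, with second differences $O(1/N^2)$. Its first differences are $O(1/N)$ for the same reason.

**Step 4: inequality (3.1).** Say that $Y$ *violates* a pair if it does not contain exactly one of its elements, and violates a longer edge if it misses it. Let $\omega$ be the base weight of the edges of $C_b$ violated by $Y$. Set a variable to true when its positive literal is in $Y$.

If this assignment falsifies a clause, then $Y$ violates the edge of that clause, one of its occurrence pairs, or the pair of one of its variables. So at most a fraction $\omega$ of the clauses is false, and the $\mathcal J$-part of the assignment is within relative distance $2\omega/\rho$ of an accepted word. Moreover, at most $\omega|\mathcal J|$ pairs of variables in $\mathcal J$ are violated. Therefore $Y\setminus X_0$ differs from the true literals of an accepted word in $O(\omega N)$ elements.

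At those literals, $g$ equals $\sum_i\varphi_i(y_i)$ for some $y\in V_b$. It follows that $g(Y)\le\frac14+O(\omega)$ for $b=0$, and $g(Y)\ge\frac34-O(\omega)$ for $b=1$.

Let $\mu_c$ be $\Lambda_0$ times the base weight. In $P_b(Y)$, a violated pair contributes $\mu_c/2$, a violated longer edge contributes $\mu_c$, and every other edge contributes zero. Thus $P_b(Y)\ge\Lambda_0\omega/2$, and (3.1) holds for a large absolute constant $\Lambda_0$. $\square$

### A.5 Proof of membership in Theorem 3.1

We use multiplicative weights; see Ito [17] for a related polynomial-space bound. Consider unknowns $g:\{0,1\}^m\to[0,1]$. Require all second differences to be non-negative, and $\mathbb E[g(\mathbf B)]-\mathbb E[g(\mathbf A)]\ge\varepsilon_0$. Write these $Q=2^{O(m)}$ constraints as $a_r(g)\ge0$, where $a_r$ is affine and $|a_r|\le2$.

In case (II) the system is feasible. Let $\eta=\varepsilon_0/(2m^2)$. In case (I), no $g$ satisfies $a_r(g)\ge-\eta$ for all $r$. Otherwise $g(x)-\frac\eta2\|x\|_1^2$ would be submodular on $\{0,1\}^m$, and its multilinear extension would contradict (I).

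In round $t$, put $\lambda_r=\prod_{s<t}(1-\frac\eta8a_r(g_s))$, and let $g_t$ be a $0$–$1$ valued maximizer of $\sum_r\lambda_ra_r(g)$. If the maximum is negative, the system is infeasible. If this does not happen in $t$ rounds, then $\sum_r\lambda_r$ never increases. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$, we get
$$a_r\Big(\frac1t\sum_{s\le t}g_s\Big)\ge-\frac\eta2-\frac{8\ln Q}{\eta t}\qquad\forall r.$$
So $\lceil16\ln Q/\eta^2\rceil$ rounds decide between (I) and (II).

Each value $g_t(x)$ is determined by the sign of a linear combination of the $\lambda_r$. These have a common denominator of polynomial length and can be recomputed recursively when needed. The recursion has polynomial depth and uses polynomial space at each level. $\square$

### A.6 Proof of Lemma 5.1

For $n\in\mathbb N^m$, let $\zeta(n)$ have independent coordinates, the $i$th being the maximum of $n_i$ independent copies of $\zeta_i$, or $0$ if $n_i=0$. Put $F(n)=\mathbb E[u(\zeta(n))]$. Monotonicity and submodularity give
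$$u(\zeta)\le u(y)+\sum_i\big[u(y\vee\zeta_i\mathbf e_i)-u(y)\big]\qquad\forall y\in T.$$
Hence
$$\frac1m\sum_iF(n+\mathbf e_i)\ge F(n)+\frac1m\big(\mathbb E[u(\zeta)]-F(n)\big).$$
Let $\nu$ be the sum of $m$ independent uniformly chosen unit vectors. Iterating the last inequality from $F(\mathbf 0)=0$ yields $\mathbb E[F(\nu)]\ge\rho_m\mathbb E[u(\zeta)]$.

Next we show that, for $i\ne j$,
$$2F(n+\mathbf e_i+\mathbf e_j)\ge F(n+2\mathbf e_i)+F(n+2\mathbf e_j).\tag{A.2}$$
Condition on $y=\zeta(n)$. Let $a$ and $b$ be the distribution functions of $u(y\vee\zeta_i\mathbf e_i)$ and $u(y\vee\zeta_j\mathbf e_j)$. By monotonicity, the right side becomes $\int_0^1(2-a^2-b^2)$, and the left side is at least $\int_0^1(2-2ab)$. This proves (A.2).

Let $\bar F$ be the average of $F$ over all permutations of its arguments. It is symmetric and satisfies (A.2), so $\bar F(n-\mathbf e_i+\mathbf e_j)\ge\bar F(n)$ whenever $n_i\ge n_j+2$. Thus $\bar F(n)\le F(\mathbf 1)$ whenever $\sum_in_i=m$. Since $\nu$ is exchangeable,
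$$\rho_m\mathbb E[u(\zeta)]\le\mathbb E[F(\nu)]=\mathbb E[\bar F(\nu)]\le F(\mathbf 1)\le u(\mathbb E[\zeta]).$$
The last step is Jensen's inequality, applied to one independent coordinate at a time. $\square$
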